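\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\C}{\textit{C}\,}
\DeclareMathOperator{\K}{\textit{K}\,}
\begin{document}
\title{Game arguments for equidistant strings:\\ threshold and precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\sloppy
Muchnik, Shen and Vyugin proved that to every string $x_0$ of complexity greater than $n(m^2+m+1)+O(\log m)$ one can add $m$ strings so that all pairwise conditional complexities lie between $n$ and $n+O(\log m)$. Let $k=\lceil\log m\rceil$. We show that (1)~complexity at least $n+\K(k)+O(1)$ suffices, and the error can be reduced to $k+\K(k)+O(1)$; (2)~the error can be bounded by an absolute constant $c$, independent of $m\ge2$, provided that $n+\log m+4\log\log m+c\le\C(x_0)\le 2^n/(n^2m^{cm})$; (3)~without an upper bound on $\C(x_0)$, even the error $\log m+\log\log m+O(1)$ cannot be guaranteed.
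\end{abstract}

\bigskip
Given a string, can we find many other strings that are at a prescribed information distance from it and from each other? The question is interesting when the error may depend neither on the distance nor on the given string. A positive answer for strings of high enough complexity was obtained by a game argument in~\cite{msv}. In Section~\ref{sec:threshold} we lower the required complexity for distance $n$ and $m$ new strings from about $n(m^2+m+1)$ to $n+O(\log\log m)$, and we also sharpen the error term. In Section~\ref{sec:constant} we show that the error need not depend on $m$ at all, if the complexity of the given string lies in a certain exponentially wide range and $m$ is at most a small multiple of $n/\log n$. The winning strategy used there is based on hypergraph containers. Section~\ref{sec:lower} contains the negative results. The error term of Section~\ref{sec:threshold} is optimal when all sufficiently complex strings have to be served, and the restrictions of Section~\ref{sec:constant} cannot be dropped.

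\section{Equidistant strings}\label{sec:threshold}

We write $\C$ for plain and $\K$ for prefix complexity (see~\cite{suv}); logarithms are binary. Pairwise distinct strings $x_0,\ldots,x_m$ are called \emph{$n$-equidistant with error $w$} if
$$n\le\C(x_i|x_j)\le n+w\qquad\text{for all } i\ne j.$$
The string $x_0$ is given, and we look for the others. An obvious necessary condition is $\C(x_0)\ge n-O(1)$.

For $m=1$, Vyugin~\cite{vyugin} obtained error $O(1)$ when $\C(x_0)\ge2n+O(1)$. Romashchenko and Shen~\cite{topology} weakened the assumption to $\C(x_0)\ge n+O(\log n)$. For general $m$, the best result we know of is Theorem~5 of Muchnik, Shen and Vyugin~\cite{msv}: error $O(\log m)$ when $\C(x_0)>n(m^2+m+1)+O(\log m)$. Other metric spaces are embedded into information distance in~\cite{hutter,hou}, but there all the strings are chosen freely, and the constants may depend on the space.

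It turns out that for every fixed $m$ the necessary condition is sufficient, up to an additive constant.

\begin{theorem}\label{th:main}
There is a constant $c$ such that for all natural $n,k$ and every string $x_0$ with $\C(x_0|k)\ge n+c$ there exist $m=2^k$ strings $x_1,\ldots,x_m$ for which $x_0,\ldots,x_m$ are $n$-equidistant with error $k+\K(k)+c$.
\end{theorem}

The assumption holds whenever $\C(x_0)\ge n+\K(k)+O(1)$. For other values of $m$ one takes $k=\lceil\log m\rceil$ and discards the extra strings.

We use three standard facts.
\begin{itemize}
\item[(a)] The relation $\C(y|x)<n$ is enumerable, and for each $x$ it holds for fewer than $2^n$ strings~$y$.
\item[(b)] $\sum_y2^{-\K(y|z)}\le1$. If $\mu(y|z)\ge0$ is lower semicomputable and $\sum_y\mu(y|z)\le1$ for all $z$, then $\mu(y|z)=O(2^{-\K(y|z)})$.
\item[(c)] A self-delimiting program or an ordinal number can be padded to any greater length, and the length of a plain description is known to the decoder. In particular, $\K(y|z,d)\le d+r$ with $r\ge2$ implies $\C(y|z)\le d+r+O(\log r)$.
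\end{itemize}

\subsection{Game}

The \emph{room game} has natural parameters $k,s,b,w$ and is played on $\sigma=2^s$ vertices; as before, $m=2^k$. Alice moves first. At each move she draws any number of undirected edges (maybe none), at most $2^{b+w}$ in total. At each of his moves Bob \emph{forbids} one pair of vertices, whether it is an edge or not. He makes at most $2^b$ moves, and Alice answers each of them. An edge is \emph{alive} if it is drawn and not forbidden. Alice wins if after each of her moves every set of $\sigma/2$ vertices contains an $m$-clique of alive edges.

The game is finite, so a winning strategy can be found by search if it exists. The first lemma says that the ratio $2^w$ of the players' resources bounds the error, as long as $x_0$ is neither too simple nor too complex.

\begin{lemma}\label{lem:rooms}
Let $s,b,w$ be computable functions of $k$ such that $0\le s-2\le b\le2s-w$ and Alice wins the room game for all $k\ge k_0$. Then there is a constant $c$ with the following property. Let $k\ge k_0$ and $n\ge b-s$, let $x_0$ be a string, and put
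$$h=\max(s,\,n+s-b),\qquad g=\K(x_0|n,k)-h-s+w.$$
If
\begin{equation}\label{eq:hyp}
g\ge\K(k|w)+c\quad\text{and}\quad \K(k|w)+\log g+2\log\log g+c\le n+w-s,
\end{equation}
then there are $x_1,\ldots,x_m$ such that $\C(x_i|x_j)\ge n$ and $\C(x_i|x_j,w)\le n+w+c$ for all different $i,j\in\{0,\ldots,m\}$.
\end{lemma}

Very complex strings need a separate argument.

\begin{lemma}\label{lem:agency}
There is a constant $c_1$ such that, if $\K(x_0|n,k)\ge3n+k+c_1$, then there are $x_1,\ldots,x_m$ with
\begin{equation}\label{eq:goal}
\C(x_i|x_j)\ge n,\qquad \C(x_i|x_j,k)\le n+k+O(1)
\end{equation}
for all different $i,j\in\{0,\ldots,m\}$.
\end{lemma}

We first derive the theorem from these lemmas.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Increasing $n$ by a constant, we may assume that $n$ is large. It is enough to achieve~\eqref{eq:goal}: the strings are then distinct, and removing $k$ from the condition costs $\K(k)+O(1)$ bits. Let $L=\K(x_0|n,k)$. By~(c), a suitable choice of $c$ makes $L-n$ exceed any given constant. By Lemma~\ref{lem:agency} we may assume that $L<3n+k+c_1$.

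Consider the room game with $s=k+2$, $b=k$, $w=k+3$. Alice wins by drawing all the edges at once. Indeed, take any $2m$ vertices and delete one endpoint of each forbidden pair; at least $m$ vertices remain. For these parameters $g=L-\max(n,k)-1<3n+c_1$, $\K(k|w)=O(1)$ and $n+w-s=n+1$. Since $n$ is large, Lemma~\ref{lem:rooms} gives~\eqref{eq:goal} if $L\ge\max(n,k)+c_2$, where $c_2$ is some constant.

Since we may assume $L\ge n+c_2$, only the case $L<k+c_2$ is left. Here $\C(x_0|k)\le n+k+O(1)$ by~(c). So the upper bounds in~\eqref{eq:goal} hold for any $x_1,\ldots,x_m$ in the set $Y$ of strings of length $n+k+3$. At most $4\cdot2^n$ strings $x$ satisfy $\C(x|y)<n$ for a quarter or more of all $y\in Y$. They can be enumerated given $n,k$, so they have $\K(x|n,k)\le n+O(1)$, and $x_0$ is not among them. Delete from $Y$ all $y$ with $\C(x_0|y)<n$ or $\C(y|x_0)<n$. At least $2^{n+k+2}$ strings remain. Join two of them if one has complexity less than $n$ given the other. The average degree is at most $2^{n+1}-2$, so Tur\'an's theorem provides an independent set of size~$m$.
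\end{proof}

\subsection{Strings of high complexity}

\begin{proof}[Proof of Lemma~\ref{lem:agency}]
We use the idea of matching partners by experience from~\cite{msv}. There the experience has $m(m+1)$ coordinates, which is the reason for the quadratic threshold. We match each seat of a team separately, so that two coordinates suffice. We also let a team survive many complaints.

Let $M=2^n$. Take two disjoint copies of the set of strings, called \emph{guests} and \emph{helpers}, and enumerate the \emph{arrows} $u\to v$ for which $\C(v|u)<n$. Everybody sends fewer than $M$ arrows to guests and fewer than $M$ arrows to helpers.

At each step we reveal one arrow and introduce one guest. The guest gets $3m$ \emph{seats}, which we fill with helpers that have not yet been used or mentioned in an arrow. These helpers form the guest's \emph{team}. A member of a team is \emph{unhappy} if it has an arrow to the guest or to another member. A team is dissolved when
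\begin{itemize}
\item[(i)] more than $2m$ of its members are unhappy, or
\item[(ii)] the guest has an arrow to one of its members.
\end{itemize}
The members then become \emph{free}, and the guest either gets a new team or is \emph{marked} and keeps vacant seats forever. Dissolutions are handled one at a time, until none is due. Every team will satisfy the following rule when it is formed: \emph{it is disjoint from the earlier teams of its guest, and at most $m$ of its members have an arrow to another member.}

At a dissolution, a member is \emph{charged} if it has an arrow to the guest, or an arrow to another member that was revealed after the team was formed. The \emph{type} of a helper is the pair $(f,t)$, where $f$ counts the dissolutions it has gone through and $t$ counts its charges. A seat has the type of its occupant and keeps the updated type when it is vacated. We refill a seat only with a free helper of the same type. So $f$ is also the number of dissolved teams of the seat's guest.

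No arrow causes two charges, since a helper meets each guest at most once. Hence $t<2M$. A dissolution of kind~(i) charges more than $m$ members, while the sum of $t$ over a guest's seats stays below $6mM$. So a guest sees fewer than $6M$ such dissolutions. As its teams are disjoint, it sees fewer than $M$ dissolutions of kind~(ii). Thus $f<7M-1$, there are at most $14M^2$ types, and every guest or helper takes part in at most $7M$ teams. In particular, every step terminates.

Here is what we do after a dissolution. If some seat of the guest has a type with fewer than $30mM$ free helpers, we mark the guest and \emph{blame} this type. Otherwise we exclude the at most $21mM$ earlier partners of the guest, which leaves at least $9mM$ free helpers of each required type. Fill the seats with distinct helpers of the correct types, uniformly at random. Given the occupant of one seat, any other fixed helper is chosen with probability at most $3m/(9mM)=1/(3M)$. So this occupant has an arrow to another member with probability at most $1/3$. Therefore some filling obeys the rule, and we find one by search.

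For each type, the number of free helpers equals the number of vacant seats. A guest who blames a type keeps a vacant seat of that type forever, so a type is blamed at most $30mM$ times. Hence at most $420mM^3$ guests are marked. They can be enumerated given $n,k$, so $x_0$ is not marked if $c_1$ is large.

The guest $x_0$ therefore has a last team, which is never dissolved. Let $x_1,\ldots,x_m$ be members of it that never become unhappy. There are no arrows between any two of $x_0,\ldots,x_m$, which gives the lower bounds. Everybody meets at most $21mM<2^{n+k+5}$ others during the process. So, given $x_j$ and $k$, we can describe $x_i$ by one bit for the role of $x_j$ and an ordinal number of exactly $n+k+5$ bits. The length of this description reveals~$n$.
\end{proof}

\subsection{Strings of moderate complexity}

\begin{proof}[Proof of Lemma~\ref{lem:rooms}]
We build a ``hotel'' and play the game in each of its rooms. A hotel is specified by a tag $t=(a,n,k,\ell)$ with $k\ge k_0$, $n\ge b-s$ and $\ell\ge h+a$. The constant $a$ and the size $\ell$ will be chosen later. Put
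$$q=2^\ell,\qquad D=2^{a+n+s-b},\qquad \tau=2^{b-s+2}.$$
These are positive integers, and $q\ge\max(\sigma,D)$.

\emph{Rooms.} In the field $\mathbb F_q$ fix a set $\Lambda$ of $\sigma$ elements and a set of $D$ slopes. The \emph{helpers} are the $\sigma q$ strings that encode the triples $(t,\lambda,v)$ with $\lambda\in\Lambda$ and $v\in\mathbb F_q$. A \emph{room} is a set $\{(t,\lambda,\alpha\lambda+\gamma):\lambda\in\Lambda\}$, where $\alpha$ is one of the slopes and $\gamma\in\mathbb F_q$. There are $Dq$ rooms. Each helper belongs to $D$ of them, and two helpers share at most one.

In every room Alice follows her winning strategy, and Bob forbids $\{y,y'\}$ when he discovers that $\C(y|y')<n$ or $\C(y'|y)<n$. If more than $2^b$ such pairs appear, the play stops and the room is \emph{closed}. There are at most $\sigma q2^n$ such pairs in the hotel, so at most $\sigma q2^{n-b}=2^{-a}Dq$ rooms are closed.

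Alice draws at most $Dq2^{b+w}=2^{a+n+w}\sigma q$ edges in all rooms together. A helper is \emph{overloaded} if it gets more than $2^{2a+n+w+1}$ of them. The fraction of overloaded helpers is at most $2^{-a}$. So the fraction of rooms with more than $\sigma/8$ overloaded helpers is at most $8\cdot2^{-a}$.

\emph{Guests.} Each room accepts at most $\tau$ visits, so the capacity of the hotel is $Dq\tau=2^{a+n+\ell+2}$. Every string $x$ is to make
$$r(x)=\bigl\lfloor q\cdot\min(2^{n+a+1-\K(x|t)},\,1/32)\bigr\rfloor$$
visits. This number is approximated from below, and the visits are arranged one by one. A helper in the room is \emph{new} for a visit of $x$ if it belongs to no room that $x$ visited earlier. We always choose a room that is not full and in which all but at most $\sigma/8$ helpers are new.

Such a room exists. Indeed, $\sum_xr(x)$ is at most half of the capacity, so at most half of the rooms are full. Also, $x$ has met fewer than $1/32$ of all helpers, so fewer than a quarter of the rooms contain more than $\sigma/8$ of them.

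A visit of $x$ is \emph{spoiled} if its room is ever closed, or has more than $\sigma/8$ overloaded helpers, or has more than $\sigma/8$ new helpers $y$ with $\C(x|y)<n$. The first two reasons spoil at most $9\cdot2^{-a}Dq\tau=36\cdot2^{n+\ell}$ visits. There are at most $\sigma q2^n$ pairs $(y,x)$ with $\C(x|y)<n$, and $y$ is new for at most one visit of $x$. So the third reason spoils at most $8\cdot2^{n+\ell}$ visits. Spoiled visits can be enumerated given $t$, and (b) shows that
\begin{equation}\label{eq:spoiled}
\#\{\text{spoiled visits of }x\}\le c'\,2^{n+\ell-\K(x|t)}.
\end{equation}
Different hotels have different helpers. So (a), together with (b) applied to a distribution on tags, gives
\begin{equation}\label{eq:near}
\#\{\text{helpers $y$ of hotel $t$ with }\C(y|x)<n\}\le c'\,2^{n-\K(t|x,n,w)}.
\end{equation}
The constant $c'$ does not depend on $a$, because $a$ is a part of the tag. We now fix $a$ so that $2^a\ge16c'$. The $O(1)$ terms below may depend on $a$, but not on~$c$.

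\emph{Choosing the hotel.} We use discrete continuity, the one-dimensional case of the method of~\cite{topology}. For $t=(a,n,k,\ell)$ put
$$\rho(\ell)=\ell+n+a+1-\K(x_0|t),\qquad \varphi(\ell)=\rho(\ell)+s+\K(t|x_0,n,w).$$
Consecutive tags are computable from each other, so $\varphi(\ell+1)\le\varphi(\ell)+c_0$ for a constant $c_0$. Since $\K(x_0|t)\le\K(x_0|n,k)+O(1)$, we have $\varphi(\ell)\to\infty$. For $\ell_1=h+a+c_0+5$ the tag is computable from $n,k$. Hence, for large $c$, the first condition in~\eqref{eq:hyp} gives
$$\varphi(\ell_1)\le n+w-g+\K(k|w)+O(1)<n+w+a.$$
So there is $\ell>\ell_1$ such that
\begin{equation}\label{eq:phi}
n+w+a\le\varphi(\ell)\le n+w+a+c_0.
\end{equation}
Fix this $\ell$ and write $\rho=\rho(\ell)$. As $w-s\le s-b$, we get
$$\rho\le n+w-s+a+c_0\le h+a+c_0\le\ell-5.$$
The first of these inequalities also gives $\ell\le\K(x_0|n,k)+w-s+O(1)$, that is, $\ell-\ell_1\le g+O(1)$. By the second condition in~\eqref{eq:hyp},
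$$\K(t|x_0,n,w)\le\K(k|w)+\log g+2\log\log g+O(1)\le n+w-s.$$
Together with~\eqref{eq:phi} this implies $\rho\ge0$. Thus $x_0$ makes exactly $2^\rho$ visits in this hotel.

\emph{Choosing the strings.} By~\eqref{eq:spoiled}, at least half of these visits are not spoiled. By~\eqref{eq:near} and~\eqref{eq:phi}, at most $c'2^{\rho+s-a}\le2^\rho\sigma/16$ helpers $y$ satisfy $\C(y|x_0)<n$. Different visits of $x_0$ have disjoint sets of new helpers, so some unspoiled visit has at most $\sigma/8$ new helpers of this kind.

From the room of this visit delete the helpers that are not new, the overloaded ones, the new ones with $\C(x_0|y)<n$, and the new ones with $\C(y|x_0)<n$. Each group has at most $\sigma/8$ elements, so at least $\sigma/2$ helpers remain. The room is not closed, so in the final position they contain an alive clique $x_1,\ldots,x_m$. All the lower bounds hold by construction.

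For the upper bounds, note that a helper $x_j$ contains the tag, so the whole process can be simulated given $x_j$. Every other helper $x_i$ is one of its at most $2^{2a+n+w+1}$ neighbors. The string $x_0$ is one of the at most $D\tau=2^{a+n+2}$ visitors of its rooms. Finally, to describe $x_i$ given $x_0$ and $w$, write a shortest self-delimiting program for $t$ given $(x_0,n,w)$, followed by the ordinal number of $x_i$ among the helpers met by $x_0$. This takes $\varphi(\ell)$ bits. Pad the ordinal number so that the total length is exactly $n+w+a+c_0$; the decoder then recovers $n$ from the length.
\end{proof}

\section{Constant precision}\label{sec:constant}

The error in~\cite{msv} and in Theorem~\ref{th:main} grows with $m$, and this may look unavoidable. For example, among $m$ strings of the same length, two have a common prefix of about $\log m$ bits. Nevertheless, in a wide range of parameters one constant works for all $m$.

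\begin{theorem}\label{th:constant}
There is a constant $c$ such that for all $n\ge1$, $m\ge2$ and every string $x_0$ with
$$n+\log m+4\log\log m+c\;\le\;\C(x_0)\;\le\;\frac{2^n}{n^2m^{cm}}$$
there exist $x_1,\ldots,x_m$ for which $x_0,\ldots,x_m$ are $n$-equidistant with error $c$.
\end{theorem}

In particular, for large $n$ every string of complexity between $2n$ and $2^{n/2}$ belongs to a family of $\Omega(n/\log n)$ strings that are $n$-equidistant with error $O(1)$.

\subsection{Game}

We need a room game in which Alice has only a constant factor more resources than Bob. She cannot draw her edges in advance: by splitting the vertices into $m-1$ classes, Bob would destroy all $m$-cliques at the cost of a $1/(m-1)$ fraction of the edges. She can, however, repair the damage as it occurs.

\begin{lemma}\label{lem:win}
For all sufficiently large $k$, Alice wins the room game with $s=16k2^k$, $b=2s-k-8$ and $w=3$.
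\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:constant}]
Let Lemma~\ref{lem:win} hold for $k\ge k_0$, and put $k=\lceil\log m\rceil+k_0$. We apply Lemma~\ref{lem:rooms}, calling its constant $c^*$, and keep $m$ of the $2^k$ strings it provides. We have $s=O(m\log m)$, while the assumption implies $n\ge cm\log m$. So $n\ge2s$ for large $c$, and then $h=n+s-b$ and $g=\K(x_0|n,k)-n-k-5$.

Suppose that $g<\K(k|w)+c^*$. Then (c), with $d=n+k+2\lceil\log k\rceil$, gives $\C(x_0|k)\le n+k+2\log k+O(1)$. Hence $\C(x_0)\le n+k+4\log k+O(1)$, which contradicts the assumption for large $c$. So the first condition in~\eqref{eq:hyp} holds.

Further, $g\le2\C(x_0)+O(1)$, so $\log g\le n-2\log n-cm\log m+O(1)\le n$. Therefore $\log g+2\log\log g\le n-cm\log m+O(1)$, and the second condition holds for large $c$ as well. Since $w$ is a constant, Lemma~\ref{lem:rooms} gives the required bounds. The strings are distinct because $n\ge c$.
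\end{proof}

\subsection{Winning strategy}

In the rest of this section $m=2^k$ is large, $\sigma=2^s=m^{16m}$ and $u=\sigma^2/(128m)$. Bob may forbid $u/2$ pairs, and Alice may draw $4u$ edges. A set of pairs is \emph{clique-free} if it contains no $m$-clique. The strategy relies on the fact that the absence of cliques always has one of few explanations.

\begin{lemma}\label{lem:containers}
There is a family $\mathcal U$ of at most $\exp(\sigma^2/m^3)$ sets, each consisting of $u$ pairs of vertices, with the following property. If a graph on the $\sigma$ vertices is clique-free on some set of $\sigma/2$ vertices, then some $U\in\mathcal U$ contains no edge of this graph.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:win}]
Let $T=64m$. Give every pair $e$ an independent uniformly random rank $\chi(e)\in\{0,\ldots,T-1\}$. For a list of sets from $\mathcal U$ (repetitions are allowed), let $f(e)$ be the number of its terms that contain $e$.

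Fix a list of length $T$. The expected number of pairs with $\chi(e)<f(e)$ is $\sum_ef(e)/T=u$. The expected number of pairs with $\chi(e)\le f(e)$ is at most $u+\sigma^2/(2T)=2u$. By the Chernoff bounds, the inequalities
\begin{equation}\label{eq:ranks}
\#\{e:\chi(e)<f(e)\}>u/2,\qquad \#\{e:\chi(e)\le f(e)\}\le4u
\end{equation}
hold except with probability at most $2\exp(-u/8)=2\exp(-\sigma^2/(1024m))$. There are at most $\exp(64\sigma^2/m^2)$ lists. So Alice can fix ranks for which~\eqref{eq:ranks} holds for all lists of length $T$.

She keeps a list, initially empty, and always has drawn exactly the pairs with $\chi(e)\le f(e)$. Her move is as follows: \emph{while the alive graph is clique-free on some $\sigma/2$ vertices, append to the list a set $U\in\mathcal U$ that contains no alive edge, and draw the pairs that are now required.}

We claim that all pairs with $\chi(e)<f(e)$ are forbidden. Indeed, suppose this inequality becomes true when $U$ is appended. Then $e\in U$, and just before that we had $\chi(e)=f(e)$. So $e$ was drawn but not alive.

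By the first inequality in~\eqref{eq:ranks}, the list never reaches length $T$, since Bob forbids at most $u/2$ pairs. So each move of Alice terminates, and the winning condition holds after it. Extending the list arbitrarily to length $T$, we see from the second inequality that she draws at most $4u$ edges.
\end{proof}

\subsection{Containers}

Lemma~\ref{lem:containers} is an instance of the container method of Balogh, Morris and Samotij~\cite{bms} and Saxton and Thomason~\cite{st}. Containers for cliques of growing size were obtained by Balogh and Samotij~\cite{bs}. We include a proof with the parameters we need. It adapts the argument of Campos and Samotij~\cite[Theorem~B and Proposition~2.2]{cs}, and we claim no novelty for it.

We use Janson's inequality~\cite{janson,rw}. Let $X$ contain each element of a finite set independently with probability $p$, and let $(A_i)$ be a finite family of nonempty subsets, not necessarily distinct. Then
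$$\Pr[\text{no }A_i\subseteq X]\le\exp\Bigl(-\frac{\mu^2}{2\Delta}\Bigr),\qquad \mu=\sum_ip^{|A_i|},\quad \Delta=\sum_{A_i\cap A_j\ne\varnothing}p^{|A_i\cup A_j|},$$
where the last sum is over ordered pairs $(i,j)$, including $i=j$.

\begin{proof}[Proof of Lemma~\ref{lem:containers}]
Let $p=m^{-13}$ and $\delta=m^{-5}$. Fix a set $V$ of $\nu=\sigma/2$ vertices, and let $X$ contain each pair inside $V$ independently with probability $p$. For a set $S$ of such pairs define
$$Z(S)=\Pr[S\cup X\text{ is clique-free}],\qquad U(S)=\{e:Z(S\cup\{e\})<(1-\delta)Z(S)\}.$$
Given a clique-free graph $G$ on $V$, choose an inclusion-maximal $S\subseteq G$ with $Z(S)\le(1-\delta)^{|S|}$; the empty set satisfies this inequality. By maximality, $U(S)$ contains no edge of $G$. Also $Z(S)\ge\Pr[X=\varnothing]\ge\exp(-p\nu^2)$, so $|S|\le p\nu^2/\delta=\nu^2/m^8$. The number of possible pairs $(V,S)$ is therefore at most
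$$2^\sigma(3m^8)^{\nu^2/m^8}\le\exp(\sigma^2/m^3).$$
It remains to show that $|U(S)|\ge u=\nu^2/(32m)$; then we put into $\mathcal U$ one $u$-element subset of each such $U(S)$. Let $W$ be the set of pairs inside $V$ that are not in $U(S)$, and let $P$ be the probability that $X\cap W$ is clique-free.

We first bound $P$ from below. Condition on the event that $S\cup X$ is clique-free. Each $e\in W$ now belongs to $X$ with probability $pZ(S\cup\{e\})/Z(S)\ge(1-\delta)p$. Reveal the pairs of $W$ in a fixed order, and let $q_e$ be the probability that $e\in X$ given the earlier answers. The conditioning event is preserved by deleting pairs, so $q_e\le p$. Moreover, $\mathbb Eq_e\ge(1-\delta)p$.

The relative entropy (in natural units) of a coin with bias $q$ with respect to a coin with bias $p$ is convex in $q$. It vanishes at $q=p$ and is at most $2p$ at $q=0$, so it is at most $2(p-q)$ for $q\le p$. By the chain rule, the relative entropy of the conditioned distribution of $X\cap W$ with respect to the original one is at most $2\delta p|W|\le\delta p\nu^2$. The conditioned distribution is supported on clique-free sets, so this relative entropy is at least $-\ln P$. Thus
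\begin{equation}\label{eq:P}
P\ge\exp(-p\nu^2/m^5).
\end{equation}

Now suppose that $|U(S)|<\nu^2/(32m)$. Discard the vertices that belong to at least $\nu/(4m)$ pairs of $U(S)$; there are fewer than $\nu/4$ of them. Build an $m$-clique in $W$ from the other vertices, one vertex at a time. Each chosen vertex excludes at most $\nu/(4m)$ candidates, counting itself, so at least $\nu/2$ candidates are always available. Allow exactly $\nu/2$ of them at each step. This gives $(\nu/2)^m$ sequences, and we apply Janson's inequality to their edge sets.

A uniformly random sequence has at least $j$ vertices in a given $m$-element set with probability at most $\binom mj(2m/\nu)^j\le(2m^2/\nu)^j$. Hence
$$\frac{\Delta}{\mu^2}\le\sum_{j=2}^m\Bigl(\frac{2m^2}{\nu}\Bigr)^jp^{-\binom j2}\le\frac{8m^4}{p\nu^2},$$
because the ratio of consecutive terms is at most $2m^2p^{-m}/\nu\le1/2$. So $P\le\exp(-p\nu^2/(16m^4))$. This contradicts~\eqref{eq:P} for $m>16$.
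\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Isolated strings}

Can Theorem~\ref{th:constant} be extended to all sufficiently complex strings? It cannot, and the obstacle is already present in the distances to $x_0$. Fix a function $f\colon\mathbb N\to\mathbb N$. Call a string $x$ \emph{$(n,k)$-isolated} if fewer than $2^k$ strings $y$ satisfy
$$n\le\C(x|y)\le n+k+f(k)\quad\text{and}\quad\C(y|x)\le n+k+f(k).$$

\begin{theorem}\label{th:isolated}
Let $f$ be computable and nondecreasing, with $\sum_k2^{-f(k)}=\infty$. Then:

\textup{(1)}~for some $k$ and infinitely many $n$ there are infinitely many $(n,k)$-isolated strings;

\textup{(2)}~for some $k$ and infinitely many $n$ there is an $(n,k)$-isolated string $x$ with $2^n\le\C(x)\le O(n2^n)$. The hidden constant depends on $f$.
\end{theorem}

If the series converges, then $\K(k)\le f(k)+O(1)$ by~(b). If it diverges, part~(1) applies to $f+c$ for every constant $c$. So, \emph{for computable nondecreasing $f$, Theorem~\ref{th:main} holds with error $k+f(k)+O(1)$ if and only if $\sum_k2^{-f(k)}<\infty$}. In the divergent case no threshold depending on $n$ and $k$ helps. For example, error $\log m+(1+\varepsilon)\log\log m+O(1)$ is achievable for each $\varepsilon>0$, but not for $\varepsilon=0$.

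Part~(2), with constant $f$, concerns the upper limit in Theorem~\ref{th:constant}. For fixed $m$ this limit has order $2^n/n^2$. For large fixed $m$ it cannot be raised to a sufficiently large multiple of $n2^n$.

\begin{proof}
Let $a$ be a large constant. Let $k_1$ be the least number with $\sum_{k\le k_1}2^{-f(k)}\ge2^{a+1}$, and put $g=k_1+f(k_1)+a$. Take any positive multiple $d$ of $g$ and put $n_k=d-k-f(k)$ for $k\le k_1$. These numbers strictly decrease in $k$, are at least $a$, and lie in $(d-g,d]$. Call $x$ and $y$ \emph{neighbors} if $\C(x|y)\le d$ and $\C(y|x)\le d$. This relation is symmetric and enumerable, and each string has fewer than $2^{d+1}$ neighbors.

Arrange a sequence of \emph{stages}, numbered from $0$. For $k=k_1,\ldots,0$, in this order, it has $2^{n_k-a}$ stages of \emph{kind} $k$. A stage of kind $k$ has number less than $2^{n_k-a+1}$, and there are fewer than $2^d$ stages in all. Every string has one initially empty \emph{cell} for each stage.

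Some strings, specified below, start at stage $0$. Let $x$ be at stage $i$ of kind $k$. We wait until we find $2^k$ neighbors of $x$ whose $i$th cells are empty and none of whose cells contains $x$. Then we write $x$ into their $i$th cells and move $x$ to the next stage. This is done for all the strings in parallel. No string passes all the stages, since this would require
$$\sum_{k\le k_1}2^{n_k-a}2^k=2^{d-a}\sum_{k\le k_1}2^{-f(k)}\ge2^{d+1}$$
different neighbors.

Say that $x$ is \emph{stuck} at stage $i$ if it reaches this stage and none of its neighbors ever gets its $i$th cell filled. If this stage has kind $k$, then fewer than $2^k$ neighbors of $x$ do not hold $x$ in an earlier cell. Given any other neighbor $y$, we can describe $x$ by a self-delimiting code for $a$ and a cell number written in exactly $n_k-a+1$ bits. The decoder finds $n_k$ from the length and rounds it up to a multiple of $g$ to get $d$. Hence $\C(x|y)\le n_k-a+O(\log a)<n_k$, and $x$ is $(n_k,k)$-isolated.

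For (1), let all strings start. Consider the last stage $i$ reached by infinitely many strings. Only finitely many leave it, so only finitely many $i$th cells are filled, and their owners have finitely many neighbors. Thus infinitely many strings are stuck at stage $i$.

For (2), let only the strings of length $N=2^d+1+(2d+2)2^d$ start. Let $P_i$ be the number of strings that pass the first $i$ stages. Take the first $i$ with $P_{i+1}<2^{-2d-2}P_i$; then $P_i\ge2^{2^d+1}$. At most $2^dP_{i+1}$ cells with number $i$ are filled, and their owners have at most $2^{2d+1}P_{i+1}<P_i/2$ neighbors. So at least $2^{2^d}$ strings are stuck at stage $i$. One of them has complexity between $2^d$ and $N+O(1)=O(d2^d)$, and we recall that $n_k\le d<n_k+g$.

In both cases some $k\le k_1$ occurs for infinitely many $d$.
\end{proof}

\subsection{The number of strings}

The last result concerns the other two features of Theorem~\ref{th:constant}. The term $\log m$ in its lower limit is necessary, and for strings of complexity $2n$ the number of equidistant strings is optimal up to a factor $O(\log n)$.

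\begin{theorem}\label{th:size}
For every $w$ there is $c$ such that, whenever $n\ge1$, $m\ge2$ and $x_0,\ldots,x_m$ are $n$-equidistant with error $w$:

\textup{(1)}~$\C(x_0)\ge n+\log m-c\log\log m-c$;

\textup{(2)}~if $\C(x_0)\le2n$, then $m\le cn$.
\end{theorem}

\begin{proof}
All constants here may depend on $w$. Note that $m<2^{n+w+1}$.

(1) Let $g=\max(2,\C(x_0)-n)$ and $a=\lceil c'\log g\rceil$ for a large constant $c'$. Since $\C(x_0)\ge n-O(1)$, it suffices to prove $\log m\le g+w+2a+2$. This is clear if $n<a$, so let $n\ge a$. Put
$$N(y)=\{x:\C(x)\le n+g,\ \C(y|x)\le n+w\}.$$
Then $\sum_y|N(y)|\le2^{2n+g+w+2}$. If $|N(y)|\le2^{n-a}$, every $x\in N(y)$ has $\C(x|y)\le n-a+O(\log g+\log a)<n$. So $x_1,\ldots,x_m$ belong to the enumerable set $\{y:|N(y)|>2^{n-a}\}$, which has at most $2^{n+g+w+a+2}$ elements. Cut its enumeration into blocks of length $2^{n-a}$. Two strings in one block have conditional complexities at most $n-a+O(\log g+\log a)<n$. So each block contains at most one of $x_1,\ldots,x_m$, and the bound follows.

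(2) We may assume that $n$ is large, so all the $x_i$ have complexity at most $4n$. Let $a$ be a large constant, $D=2^{n+w+1}$ and $r=2^{a+4}n$. Consider the following game on $2^{4n+1}$ vertices. Alice adds edges one by one, keeping all degrees at most $D$. Bob decides at once whether to paint each new edge red. He wins if every vertex has at most $2^{1-a}D$ red edges and every $r$-clique has a red edge.

As in the proof of the Epstein--Levin theorem in~\cite{msv}, we first let Bob play at random. He paints each edge with probability $2^{-a}$. Against any fixed strategy of Alice, the Chernoff and union bounds show that he loses with probability at most
$$2^{4n+1}\exp(-2^{-a}D/3)+2^{(4n+1)r}\exp\bigl(-2^{-a}r(r-1)/2\bigr),$$
which is less than $1$ for large $n$. So Alice has no winning strategy. The game is finite, hence Bob has one, and it can be computed from $n,w,a$.

Identify the vertices with the strings of complexity at most $4n$ in the order of their enumeration. Let Alice join two strings when she discovers that both conditional complexities are at most $n+w$. For a red edge $\{x,y\}$ we have $\C(y|x)\le n+w+2-a+O(\log a)<n$, where $n$ is again recovered from the length. So $x_0,\ldots,x_m$ form a clique without red edges, and $m<r$.
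\end{proof}

\begin{remark}
For a string of complexity $2n$ and a large constant error, the maximal number of $n$-equidistant strings is therefore between $\Omega(n/\log n)$ and $O(n)$. We do not know its exact order.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bms}
J\'ozsef Balogh, Robert Morris, Wojciech Samotij, Independent sets in hypergraphs, \emph{Journal of the AMS}, \textbf{28}, 669--709 (2015).

\bibitem{bs}
J\'ozsef Balogh, Wojciech Samotij, \emph{An efficient container lemma}, arXiv:1910.09208 (2019).

\bibitem{cs}
Marcelo Campos, Wojciech Samotij, \emph{Towards an optimal hypergraph container lemma}, arXiv:2408.06617 (2024).

\bibitem{hou}
Fengqi Hou, \emph{Complete bipartite embeddings, lattice non-embeddability, and non-Euclidean powers of information distance}, arXiv:2609.38919 (2026).

\bibitem{hutter}
Marcus Hutter, \emph{Properties of algorithmic information distance}, arXiv:2507.21988 (2025).

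\bibitem{janson}
Svante Janson, Poisson approximation for large deviations, \emph{Random Structures and Algorithms}, \textbf{1}, 221--229 (1990).

\bibitem{msv}
Andrej Muchnik, Alexander Shen, Mikhail Vyugin, \emph{Game arguments in computability theory and algorithmic information theory}, arXiv:1204.0198 (2012).

\bibitem{rw}
Oliver Riordan, Lutz Warnke, \emph{The Janson inequalities for general up-sets}, arXiv:1203.1024 (2012).

\bibitem{topology}
Andrei Romashchenko, Alexander Shen, \emph{Topological arguments for Kolmogorov complexity}, arXiv:1206.4927 (2012).

\bibitem{st}
David Saxton, Andrew Thomason, Hypergraph containers, \emph{Inventiones Mathematicae}, \textbf{201}, 925--992 (2015).

\bibitem{suv}
Alexander Shen, Vladimir Uspensky, Nikolay Vereshchagin, \emph{Kolmogorov Complexity and Algorithmic Randomness}, American Mathematical Society (2017).

\bibitem{vyugin}
Mikhail Vyugin, Information distance and conditional complexities, \emph{Theoretical Computer Science}, \textbf{271}, 145--150 (2002).

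\end{thebibliography}
\end{document}
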